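# Lazy Factored Inference in Subpolynomial Time for η-Expanded Higher-Order Programs with Exponential Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy inference bounds the answer to a query on an infinite probabilistic model. Even when the running time of a program has an exponential tail, sampling and enumerating executions take time polynomial in $1/\varepsilon$ to reach accuracy $\varepsilon$. We give a deterministic factored algorithm that produces guaranteed bounds for a fixed program with such a tail in time $\varepsilon^{-o(1)}$. It applies to simply typed call-by-need programs of any order, with general recursion and shared random choices. We require that closure types be built from finite types and that functions passed to or returned by closures be η-expanded. If closures take and return only finite data, the time is polylogarithmic in $1/\varepsilon$. The algorithm computes the exact output distribution of the first $k$ evaluation steps in time $2^{o(k)}$. When programs with bounded types and boundedly many local variables are given as input, the exponential time hypothesis rules out improving this to $2^{o(k/\log^3 k)}$.

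## 1. INTRODUCTION

A short functional program can define infinitely many random variables, of which one execution needs only a few. Lazy evaluation exploits this fact (Koller, McAllester, and Pfeffer, 1997). Lazy factored inference (LFI) (Pfeffer et al., 2015) combines it with variable elimination. LFI unfolds a finite part of the program, gives the remainder a special value $*$, and derives bounds on the query from the resulting factors.

The motivation for LFI is that factored algorithms should outperform sampling on programs, as they often do on graphical models. Its analysis shows that the bounds tighten with depth, but leaves their cost open. Suppose that the probability of running for more than $k$ steps decays exponentially. Accuracy $\varepsilon$ then involves executions of $k=O(\log(1/\varepsilon))$ steps. Enumerating them costs $2^{O(k)}=\varepsilon^{-O(1)}$, and sampling costs about $\varepsilon^{-2}$. With branching recursion, even writing down the unfolded network can take $\varepsilon^{-\Omega(1)}$ time.

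We show that factored inference can beat every power of $1/\varepsilon$ for a large class of such programs. Our algorithm, *counting LFI*, keeps one factor for each expression in the program text. The factor is indexed by the *demand* placed on the expression, and the demand on a function is the multiset of calls made to it. At higher types these multisets are nested, but simple types bound the nesting depth. There are only $2^{o(k)}$ unordered trees with bounded depth and $O(k)$ nodes, so the factors are small.

The language has counters and is Turing complete. It has three restrictions: there are no recursive types, counters do not occur inside closure types, and functions passed to or returned by closures are η-expanded. The last can always be arranged, but this may slow the program, and the tail assumption applies to the expanded program.

We begin with an example and then describe the algorithm and its cost. Next we give conditional lower bounds and discuss earlier work. All proofs are in the supplement at the end.

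## 2. RANDOM LISTS AS CLOSURES

Pfeffer et al. (2015) generate a random list, observe that it contains `a`, and ask whether it contains `b`. We represent the list by the function that answers such questions.

```
gen()  = let stop = flip(0.5) in
         let head = (if flip(0.6) then a else b) in
         let tail = gen() in
         λs. if stop then false
             else if head = s then true else tail(s)

main() = let el = gen() in
         if el(a) then el(b) else reject
```

Each `let` binding is evaluated at most once, and only when needed. The two calls to `el` therefore see the same list.

The same encoding handles a lazily generated random tree whose consumers each hold one pointer into the tree and otherwise take and return finite data. A substring query on a random grammar derivation is an example: the argument is the state of a string-matching automaton.

A call to `el` is of one of six kinds. Its argument is `a`, `b` or never inspected, and its result is true or false. Another query might call `el` any number of times. The list still interacts with that query through just six counts, because the order of the calls does not affect the probability of their answers.

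## 3. COUNTING LFI FOR HIGHER-ORDER PROGRAMS

### 3.1 PROGRAMS

The *ground types* are finite sets and the type Nat of counters. A *closure type* has the form $\sigma\to\tau$, where each of $\sigma$ and $\tau$ is a finite set or a closure type. Ground types have *rank* 0, and $\sigma\to\tau$ has rank $1+\max(\operatorname{rank}\sigma,\operatorname{rank}\tau)$.

A program is a finite set of mutually recursive top-level definitions $F(y_1,\dots,y_r)=M$. Their parameters and results may have any of these types. Expressions are simply typed and have the forms

$$c\;\mid\;\lambda y.M\;\mid\;y\;\mid\;\mathtt{flip}(p)\;\mid\;\mathrm{op}(y)\;\mid\;\mathtt{case}\ y\ \mathtt{of}\ (M_c)_c\;\mid\;\mathtt{let}\ y=M\ \mathtt{in}\ N\;\mid\;y(M)\;\mid\;F(y_1,\dots,y_r).$$

Here $p$ is rational, op is successor, predecessor or a zero test, and `case` branches on a finite type. The only counter constant in the program text is 0. The definition `main()` returns an element of a finite set, with `reject` denoting violated evidence.

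Constants and λ-expressions are *values*. Evaluation acts on a *heap* $x_1=M_1,\dots,x_r=M_r$, in which each expression mentions only earlier variables. It starts from $x=\mathtt{main}()$ and halts when the last binding is a constant.

The expressions $y$, $\mathrm{op}(y)$, $\mathtt{case}\ y$ and $y(M)$ *inspect* $y$. To find the *active* binding, start at the last one. While its expression inspects a variable not bound to a value, move to that variable's binding. One step rewrites the active binding as follows, with fresh names for new variables.

| Active binding | Replacement |
|---|---|
| $x=\mathtt{flip}(p)$ | $x=$ true with probability $p$, otherwise $x=$ false |
| $x=y$, where $y=V$ | $x=V$ |
| $x=\mathrm{op}(y)$, where $y=c$ | $x=$ the constant $\mathrm{op}(c)$ |
| $x=\mathtt{case}\ y\ \mathtt{of}\ (M_c)_c$, where $y=c$ | $x=M_c$ |
| $x=\mathtt{let}\ y=M\ \mathtt{in}\ N$ | $y=M,\ x=N$ |
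| $x=y(M)$, where $y=\lambda u.N$ | $u=M,\ x=N$ |
| $x=F(\vec y)$ | $x=$ the body of $F$, with parameters renamed to $\vec y$ |

This is ordinary call-by-need evaluation. We write $T$ for the number of steps, which may be infinite.

The *rank* of a program is the largest rank of its types. It has *width* at most $w$ if every subexpression has at most $w$ free variables, every definition has at most $w$ parameters, and every type has at most $w$ symbols. A finite set counts as one symbol per element.

**Definition 1 (η-Expanded Program).** *An expression is* fresh *if it is a λ-expression preceded by zero or more* `let` *bindings. A program is* η-expanded *if the argument $M$ of each call $y(M)$, and the body $M$ of each $\lambda y.M$, is either fresh or of ground type.*

Top-level functions may pass and return closures freely. Every program of rank at most 1 is η-expanded.

Any other program can be η-expanded by wrapping the offending expressions. Put $\mathrm{wrap}(M)=M$ at ground types, and at closure types put

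$$\mathrm{wrap}(M)=\mathtt{let}\ y=M\ \mathtt{in}\ \lambda u.\,\mathrm{wrap}\big(y(\mathrm{wrap}(u))\big).$$

Wrapping preserves the output distribution. It can increase $T$ by more than a constant factor when a function accumulates many wrappers.

### 3.2 DEMANDS

As in LFI, we extend each range by $*$. Here $*$ means that an expression is never evaluated.

**Definition 2 (Demand).** *A demand at a ground type is a value of that type or $*$. A* call *at type $\sigma\to\tau$ is a pair $(d,e)$, where $d$ is a demand at $\sigma$ and $e\ne *$ is a demand at $\tau$. A demand at $\sigma\to\tau$ is a finite multiset of calls, and $*$ is the empty multiset.*

Ground demands have size 0. A call has size $|(d,e)|=1+|d|+|e|$, and the size of a multiset is the sum of the sizes of its elements. Calls of different types are regarded as distinct.

Given an η-expanded program of rank at most $h$ and a step budget $k$, counting LFI has four steps:

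1. List the demands of size at most $K=2hk$.
2. Write a factor equation for each expression.
3. Solve the equations within the size and step budgets.
4. Convert the result into bounds.

## 4. THE STEPS OF COUNTING LFI

### 4.1 STEP 1: LIST THE DEMANDS

No counter exceeds $k$ during the first $k$ steps. We therefore replace Nat by $\{0,\dots,k\}$, with a saturating successor. Demands at closure types are listed by recursion on the type.

Let $\log^{(j)}$ denote the $j$-fold iterated logarithm. Write

$$B_h(k)=\begin{cases}k^{O(1)} & h\le 1,\\ \exp\big(O(k^{1-\gamma})\big) & h=2,\\ \exp\big(O\big(k/(\log^{(h-2)}k)^{\gamma}\big)\big) & h\ge 3,\end{cases}$$

where $\gamma>0$ and the implied constants depend only on the width. In every case $B_h(k)=2^{o(k)}$.

**Proposition 1.** *A closure type of rank at most $h$, with at most $w$ symbols, has at most $B_h(K)$ demands of size at most $K$.*

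### 4.2 STEP 2: WRITE THE FACTOR EQUATIONS

A *monomial* $m=\prod_y y^{d_y}$ assigns a demand to each variable. Its size is $|m|=\sum_y|d_y|$, and $y^*=1$. Multiplication combines demands. For a closure variable it adds the multisets. For a ground variable, $y^cy^c=y^c$, and $y^cy^{c'}=0$ for distinct values $c,c'$.

A *factor* is a formal sum of terms $z^tm$ with coefficients in $[0,\infty]$, where $z$ counts steps. We write $[y^d]P$ for the coefficient of $y^d$ in $P$, which is a factor in the remaining variables.

For each expression $M$ and demand $e$ we define a factor $\Phi(M,e)$. An expression that is not demanded contributes nothing, so $\Phi(M,*)=1$. For $e\ne *$:

$$\begin{aligned}
\Phi(c,e)&=\mathbf 1[e=c],\\
\Phi(\lambda y.M,e)&=\prod_{(d,d')\in e}[y^d]\,\Phi(M,d'),\\
\Phi(y,e)&=z\,y^e,\\
\Phi(\mathtt{flip}(p),e)&=z\,\big(p\,\mathbf 1[e=\text{true}]+(1-p)\,\mathbf 1[e=\text{false}]\big),\\
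\Phi(\mathrm{op}(y),e)&=z\sum_{c:\ \mathrm{op}(c)=e}y^c,\\
\Phi(\mathtt{case}\ y\ \mathtt{of}\ (M_c)_c,e)&=z\sum_c y^c\,\Phi(M_c,e),\\
\Phi(\mathtt{let}\ y=M\ \mathtt{in}\ N,e)&=z\sum_d\big([y^d]\Phi(N,e)\big)\,\Phi(M,d),\\
\Phi(y(M),e)&=z\sum_d y^{\{(d,e)\}}\,\Phi(M,d),\\
\Phi(F(\vec y),e)&=z\,\Phi(\text{body of }F,e)\quad\text{with parameters renamed to }\vec y.
\end{aligned}$$

The product in the second line respects multiplicities. The equations determine every coefficient, by induction first on the exponent of $z$ and then on the expression.

**Proposition 2.** *For every program, the coefficient of $z^t$ in $\Phi(\mathtt{main}(),c)$ is the probability that $T=t$ and the output is $c$.*

### 4.3 STEP 3: SOLVE THE EQUATIONS

We evaluate the equations in that inductive order, for demands of size at most $K$. Throughout, we discard terms $z^tm$ with $t>k$ or $|m|>K$. Each factor is then a finite table, shared by all run-time copies of its expression.

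**Proposition 3.** *For an η-expanded program of rank at most $h$, truncation at $K=2hk$ leaves the coefficients of $z^0,\dots,z^k$ in $\Phi(\mathtt{main}(),c)$ unchanged.*

This is the only place where η-expansion is needed. Without it, one large demand can be copied into many calls at a cost of one step per copy.

### 4.4 STEP 4: PRODUCE THE BOUNDS

Let $l_c=P(T\le k,\ \text{output}=c)$. Put $l=\sum_{c\ne\mathtt{reject}}l_c$ and $s=1-\sum_c l_c=P(T>k)$. For each $c\ne\mathtt{reject}$, report

$$I_k(c)=\left[\frac{l_c}{l+s},\ \frac{l_c+s}{l+s}\right].$$

For an anytime algorithm, double $k$ and repeat. No knowledge of the tail of $T$ is needed.

## 5. ANALYSIS

Our first theorem makes no assumption about termination.

**Theorem 1.** *Fix $w$. Given $k$ and an η-expanded program of bit length $n$, width at most $w$ and rank at most $h$, counting LFI computes every $l_c$ exactly in deterministic time*

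$$n^{O(1)}B_h(k)=n^{O(1)}\,2^{o(k)}.$$

Let $p_{\mathrm{acc}}$ be the probability that the program halts without rejecting. The *posterior* is the output distribution conditioned on that event.

**Theorem 2.** *For a program as in Theorem 1 with $p_{\mathrm{acc}}>0$, the intervals $I_k(c)$ are nested and contain the posterior probability of $c$. Their length is at most $P(T>k)/p_{\mathrm{acc}}$.*

*Suppose also that $P(T>k)\le e^{-\alpha(k-k_0)}$ for all $k$, where $\alpha>0$. Then length at most $\varepsilon$ is reached in time*

$$n^{O(1)}\,B_h\!\left(k_0+\frac1\alpha\ln\frac1{\varepsilon\,p_{\mathrm{acc}}}\right).$$

*For a fixed program this is polylogarithmic in $1/\varepsilon$ at rank at most 1, is $\exp(O(\log^{1-\gamma}(1/\varepsilon)))$ at rank 2, and is $\varepsilon^{-o(1)}$ at every rank.*

Under the same tail bound, the dependence on $1/p_{\mathrm{acc}}$ is also subpolynomial. Rejection sampling needs $1/p_{\mathrm{acc}}$ executions per accepted sample on average.

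## 6. LOWER BOUNDS

The increase in cost with rank cannot be avoided when the program is part of the input. We use the exponential time hypothesis (ETH) in the form given by the sparsification lemma: 3-CNF formulas with $N$ variables and $O(N)$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi, and Zane, 2001).

**Theorem 3.** *Consider the problem of approximating the output probabilities to within $2^{-k}$, given $k$ and an η-expanded program of length $n$ that always halts within $k$ steps. Under ETH, there is a constant $w$ such that no deterministic algorithm solves this problem in time*

1. *$n^{O(1)}2^{o(k^{1/3})}$ for programs of rank 2 and width at most $w$;*
2. *$n^{O(1)}2^{o(k/\log^3k)}$ for programs of rank 3 and width at most $w$;*
3. *$n^{O(1)}2^{o(k)}$ for programs of rank 0 and unrestricted width.*

Thus, under ETH, the cases $h\le1$, $h=2$ and $h=3$ of Theorem 1 have different complexities. At rank 3 the exponent is optimal up to the power of the logarithm, and the bound on width cannot be dropped. These are worst-case statements about families of programs, and they give no lower bound for a single fixed program.

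## 7. DISCUSSION AND RELATED WORK

### 7.1 CONNECTION TO QUANTITATIVE SEMANTICS

The factor equations adapt established semantics. Describing a function by the multiset of its uses is the basis of probabilistic coherence spaces (Danos and Ehrhard, 2011) and weighted relational models (Laird et al., 2013).

The same descriptions appear as non-idempotent intersection types. These measure running time (de Carvalho, 2018), also for call-by-need (Kesner, 2016; Accattoli, Guerrieri, and Leberle, 2019) and for probabilistic programs (Dal Lago, Faggian, and Ronchi Della Rocca, 2021). Proposition 2 belongs to this tradition. Faggian, Pautasso, and Vanoni (2024) connect such types to factored inference.

Two further ideas are borrowed. Indexing factors by counts is familiar from lifted inference (Milch et al., 2008). Proposition 1 is a crude version of known estimates for trees of bounded depth (Pach et al., 2013).

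Our contribution is to combine these ideas, through the linear size bound of Proposition 3, into a subexponential algorithm, and to prove lower bounds for the same problem.

### 7.2 OTHER RELATED WORK

General methods for guaranteed bounds enumerate explanations (Poole, 1993), execution paths (Beutner, Ong, and Zaiser, 2022) or variables (Pfeffer et al., 2015). For samplers with exponential tails, Chen et al. (2026) simulate the mean of $N$ runs in time $\tilde O(N^{1-\delta})$, where $\delta>0$ depends on the tail. Their result needs no type restriction, but its cost remains a power of $1/\varepsilon$.

Faster methods are available when a program reduces to finitely many polynomial equations. This covers recursive Markov chains (Etessami and Yannakakis, 2009) and programs that use closures at most once (Li, Murawski, and Ong, 2022; Chiang, McDonald, and Shan, 2023). Those reductions need no tail assumption.

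Unrestricted reuse of functions is harder. Kobayashi, Dal Lago, and Grellois (2020) show that almost-sure termination is undecidable for second-order probabilistic recursion schemes. Our rank 1 case is close to expanding their fixed-point equations as power series. We know of no earlier subpolynomial bound that covers all orders with unrestricted reuse.

Subexponential enumeration is also known for lattice objects such as self-avoiding walks (Zbarsky, 2019). There the saving comes from small geometric separators. Here it comes from the exchangeability of calls.

## 8. CONCLUSION AND FUTURE WORK

For η-expanded programs in the language of Section 3, factored inference sums over all executions of length at most $k$ in time $2^{o(k)}$. With exponential tails, this gives guaranteed posterior bounds in time subpolynomial in $1/\varepsilon$.

We have not determined whether Theorem 1 holds at rank 2 and above without η-expansion, or with counters inside closure types. It would also be useful to generate demands only as they arise and to measure the resulting algorithm in practice.

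## SUPPLEMENT: PROOFS

### Proof of Proposition 1

Let $0<\delta\le1/2$ and $x=1-\delta$. Put $D_\tau=\sum_d x^{|d|}$, summing over demands at $\tau$.

For a finite ground type, $D_\tau\le w+1$. A type of rank 1 has at most $b_1=(w+1)^2$ calls, each of size 1, so $D_\tau\le\delta^{-b_1}$. In general, with $a$ ranging over calls,

$$D_{\sigma\to\tau}=\prod_a\frac1{1-x^{|a|}}\le\exp\Big(\sum_a\frac{x^{|a|}}{\delta}\Big)\le\exp(D_\sigma D_\tau/\delta).$$

Let $\exp_j$ be the $j$-fold iterated exponential. For $u\ge2$ we have $\exp_j(u)^3\le\exp_j(u^3)$. Induction on rank therefore gives $D_\tau\le\exp_{h-1}(\delta^{-b})$ with $b=3^{h-1}b_1$. The number of demands of size at most $K$ is at most

$$x^{-K}D_\tau\le e^{2\delta K}\exp_{h-1}(\delta^{-b}).$$

For large $K$, take $\delta=1/K$ if $h=1$ and $\delta=K^{-1/(b+1)}$ if $h=2$. If $h\ge3$, take $\delta=(\log^{(h-2)}\sqrt K)^{-1/b}$, which makes the last factor $e^{\sqrt K}$. These choices give the three bounds. ∎

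### Proof of Proposition 2

All coefficients are nonnegative, so sums may be rearranged freely, with $0\cdot\infty=0$. Renaming variables, even when it identifies some of them, preserves sums and products of factors. By induction on the equations, $\Phi$ commutes with renaming.

For a heap $H=(x_1=M_1,\dots,x_r=M_r)$, define

$$E_jP=\sum_d\big([x_j^d]P\big)\,\Phi(M_j,d),\qquad W_c(H)=E_1\cdots E_r\,(x_r^c).$$

The initial heap has $W_c=\Phi(\mathtt{main}(),c)$. Since $E_j1=1$, a halted heap with output $c'$ has $W_c=\mathbf 1[c=c']$. By induction on $t$, it suffices to show that every other heap satisfies

$$W_c(H)=z\,\mathbb E\,W_c(H'),\tag{1}$$

where $H'$ is the heap after one step. Let $x_i$ be the active binding. We use two facts.

*The active binding is demanded.* Every monomial of $x_r^c$ gives $x_r$ a demand other than $*$. If $M_j$ inspects $y$ and $d\ne *$, every monomial of $\Phi(M_j,d)$ gives $y$ a demand other than $*$. This property survives multiplication and the elimination of other variables. Following the search for the active binding, we obtain

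$$E_{i+1}\cdots E_r(x_r^c)=\sum_{e\ne *}R_e\,x_i^e,$$

where the $R_e$ involve only $x_1,\dots,x_{i-1}$. Hence

$$W_c(H)=\sum_{e\ne *}E_1\cdots E_{i-1}\big(R_e\,\Phi(M_i,e)\big).\tag{2}$$

The same $R_e$ arise for $H'$, because the later bindings do not change.

*Values can be substituted.* Suppose $j<i$ and $x_j$ is bound to a value $V$. By the first two factor equations, $E_j$ preserves products. Multiplication by a factor in $x_1,\dots,x_j$ commutes with $E_{j+1},\dots,E_{i-1}$. So for any factor $S$ in $x_1,\dots,x_{i-1}$,

$$E_j\cdots E_{i-1}(x_j^d\,S)=E_j\cdots E_{i-1}\big(\Phi(V,d)\,S\big).\tag{3}$$

Now consider the form of $M_i$. For `flip`, `let` and top-level calls, inserting the factor equation into (2) gives (1) directly. In the other cases $M_i$ inspects a variable bound to a value $V$, and (3) lets us replace $\Phi(M_i,e)$ in (2) as follows.

- For $M_i=y$, it becomes $z\,\Phi(V,e)$.
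- For $M_i=\mathrm{op}(y)$, it becomes $z\,\mathbf 1[\mathrm{op}(V)=e]$.
- For a `case`, it becomes $z\,\Phi(M_V,e)$.
- For $M_i=y(M)$ with $V=\lambda u.N$, it becomes $z\sum_d([u^d]\Phi(N,e))\,\Phi(M,d)$.

Each is $z$ times the factor of the replacement, after elimination of any new binding. This proves (1). ∎

Setting $z=1$ also justifies the claim about wrapping in Section 3.1. The factors at $z=1$ are the least nonnegative solution of the equations at $z=1$. Under those equations, induction on the type gives $\Phi(\mathrm{wrap}(M),e)=\Phi(M,e)$.

### Proof of Proposition 3

Unfolding the equations writes each coefficient as a sum over finite trees, which we call *derivations*. A node carries an expression, a demand $e\ne *$ and a monomial $m$. Its children are the occurrences of $\Phi$ with demand other than $*$ in one term of its equation. In particular, a λ node has one child for each call in its demand. The weight of a derivation is the product of its flip probabilities, and its exponent of $z$ is the number of nodes that are not values.

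The truncated computation sums exactly the derivations whose nodes all respect the budgets. So fix a derivation for $\Phi(\mathtt{main}(),c)$ with exponent $t\le k$. It suffices to show that $|e|,|m|\le2ht$ at every node.

Let $\mathcal A$ be the multiset of calls $(d,e)$ made at its nodes of the form $y(M)$. Let $\mathcal L$ be the multiset sum of the demands at its λ nodes.

*Claim 1: $\mathcal A=\mathcal L$.*

Define a map $\varphi$ into the free abelian group on calls. It is zero on ground demands and additive on multisets and monomials. On a call $a=(d,e)$ it is

$$\varphi(a)=a+\varphi(e)-\varphi(d).$$

The *balance* of a node is $\varphi(e)-\varphi(m)$. We compare it with the total balance of the node's children.

At a node $y(M)$ with call $a=(d,e)$, we have $m=y^{\{a\}}m'$, where $m'$ is the monomial of the argument. The balance is $-a+\varphi(d)-\varphi(m')$, which is the children's total minus $a$.

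At a λ node with calls $a_j=(d_j,e_j)$, child $j$ has demand $e_j$ and monomial $m_jy^{d_j}$, and $m=\prod_jm_j$. That child's balance is $\varphi(a_j)-a_j-\varphi(m_j)$. So the node's balance is the children's total plus $\sum_ja_j$.

At every other node the balance equals the children's total. For `let`, the two occurrences of $\varphi(d)$ cancel. The root has balance 0, so $\mathcal L-\mathcal A=0$.

*Claim 2: $\sum_{a\in\mathcal A}|a|\le ht$.*

For a multiset $X$ of calls, let $\partial X$ be the multiset sum of all the closure-typed demands $d$ and $e$ occurring as components of calls $(d,e)\in X$.

Consider a call node whose argument demand $d\ne *$ has closure type. The argument is fresh, and a `let` passes its demand unchanged to its body. So $d$ is the demand at the λ node that ends this argument. Likewise, consider a call $(d,e)$ in the demand of a λ node, with $e$ of closure type. The body is fresh, so $e$ is the demand at the λ node that ends the corresponding child.

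All the λ nodes found in this way are distinct. Indeed, ascending from one of them through `let` bodies identifies the call that selected it. Together with Claim 1, this gives $\partial\mathcal A\subseteq\mathcal L=\mathcal A$ as multisets.

The map $\partial$ is monotone, so $\partial^j\mathcal A\subseteq\mathcal A$ for every $j$. It lowers rank, so $\partial^h\mathcal A$ is empty. Writing $\#$ for the number of elements,

$$\sum_{a\in\mathcal A}|a|=\sum_{j=0}^{h-1}\#\,\partial^j\mathcal A\le h\,\#\mathcal A\le ht.$$

*Claim 3: $|e|,|m|\le2ht$ at every node.*

Give a call node with call $a$ the *load* $2|a|$, and give other nodes load 0. By Claim 2, the total load is at most $2ht$. For a node $v$, let $\mathrm{in}(v)$ be the load of its subtree and $\mathrm{out}(v)$ the remaining load.

First, $|m|\le|e|+\mathrm{in}(v)$, by induction from the leaves:

- At a call node, $|m|$ is at most $|a|+|d|$ plus the load below it, and $|a|+|d|\le2|a|$.
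- At a λ node, sum the children's inequalities and use $\sum_j|e_j|\le|e|$.
- At a `let` node, add the children's inequalities. The size $|d|$ of the demand on the bound variable cancels.
- The other cases are immediate.

Second, $|e|\le\mathrm{out}(v)$, by induction from the root, whose demand has size 0. A child's demand is no larger than its parent's, with two exceptions. The argument of a call $a$ has a demand of size at most $|a|$, which its parent's load covers. The bound expression of a `let` node $v$ with body $v'$ has a demand $d$ with

$$|d|\le|e|+\mathrm{in}(v')\le\mathrm{out}(v)+\mathrm{in}(v'),$$

by the first inequality applied to $v'$. All of this load lies outside the bound expression.

The two inequalities bound $|e|$ and $|m|$ by the total load. ∎

### Proof of Theorem 1

Propositions 2 and 3, applied to the program with saturating counters, give correctness.

A table entry is indexed by an expression, an exponent $t\le k$, its demand, and the demands on at most $w$ variables. A counter has $k+2$ demands. By Proposition 1, each expression therefore has $B_h(k)$ entries, after adjusting constants.

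The demands can be listed in time polynomial in their number and $k$, by adding one call at a time. Sums and products of truncated factors take a number of operations polynomial in the table size. The λ equation multiplies at most $K$ factors. Its partial products may be truncated, since multiplication never reduces sizes or exponents. Thus $n^{O(1)}B_h(k)$ arithmetic operations suffice.

It remains to bound the lengths of the numbers. Let $Q$ be the product of the denominators in the program. Every entry has denominator dividing $Q^k$.

A derivation within the budgets has at most $k$ nodes that are not values, each with at most two children. A λ node has at most $K$ children, and a chain of directly nested λ nodes has length at most $h$. So a derivation has $k^{O(1)}$ nodes, and each has a description of length polynomial in $n$ and $k$. Every derivation has weight at most 1. All numbers therefore have bit length polynomial in $n$ and $k$. ∎

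### Proof of Theorem 2

We have $P(\text{output}=c)=l_c+x$ and $p_{\mathrm{acc}}=l+y$, where $0\le x\le y\le s$. Hence

$$\frac{l_c}{l+s}\le\frac{l_c+x}{l+y}\le\frac{l_c+y}{l+y}\le\frac{l_c+s}{l+s}.$$

As $k$ grows, $l_c$ and $l-l_c$ are nondecreasing, while $l+s=1-l_{\mathtt{reject}}$ is nonincreasing. The upper endpoint equals $1-(l-l_c)/(l+s)$, so the intervals are nested. Their length is $s/(l+s)\le s/p_{\mathrm{acc}}$.

Under the tail bound, the length is at most $\varepsilon$ once $k\ge k_0+\alpha^{-1}\ln(1/(\varepsilon p_{\mathrm{acc}}))$. Doubling overshoots this budget by at most a constant factor, and Theorem 1 gives the running time. ∎

### Proof of Theorem 3

Let $\psi$ be a 3-CNF formula with $N$ variables and $O(N)$ clauses, and let $\#\psi$ be its number of satisfying assignments.

For part 3, bind $N$ fair bits with `let` and test the clauses. This takes $O(N)$ steps and returns true with probability $\#\psi/2^N$.

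For parts 1 and 2, we must store and address the bits using bounded width. We use random signs to make incorrect lookups cancel in expectation. Put $\mathrm{Sign}=\{-1,0,1\}$ and $\mathrm{Reply}=\mathrm{Bool}\times\mathrm{Sign}$, both finite ground types. Define

$$\mathrm{Coin}=\mathrm{Unit}\to\mathrm{Sign},\qquad \mathrm{Table}=\mathrm{Coin}\to\mathrm{Reply},\qquad \mathrm{Memory}=\mathrm{Table}\to\mathrm{Reply}.$$

These have ranks 1, 2 and 3.

*Testing an index.* Fix $L$. For $1\le j\le L$, let $\mathrm{coin}_j$ be a λ-expression that, on each call, returns 1 with probability $j/L$ and 0 otherwise.

The top-level function $\mathrm{Test}_i(c)$ multiplies $L-1$ independent signs, one for each $r\ne i$. With probability $1/2$, sign $r$ is the result of a call to $c$. Otherwise it is $-1$ with probability $r/L$ and 0 with the remaining probability. Thus

$$\mathbb E\,\mathrm{Test}_i(\mathrm{coin}_j)=\prod_{r\ne i}\frac{j-r}{2L}.$$

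This is zero for $j\ne i$. For $j=i$, its absolute value is at least $(2L)^{-L}$. A chain of $L$ top-level definitions of constant width implements the test.

*Tables.* Let each of $b_1,\dots,b_L$ be a Boolean constant or a fair flip. Define

```
Tab_i()     = let b = b_i in let rest = Tab_{i+1}() in
              λc. if flip(1/2) then (b, Test_i(c))
                  else rest(wrap(c))
Tab_{L+1}() = λc. (false, 0)
```

The entries are shared between calls, and all other flips are made anew in each call. Condition on the entries. If $(b,s)$ is the reply of `Tab_1()` to $\mathrm{coin}_j$, then for every real function $f$,

$$\mathbb E[s\,f(b)]=\beta_j\,f(b_j),\qquad|\beta_j|\ge(4L)^{-L},\tag{4}$$

where $\beta_j=2^{-j}\,\mathbb E\,\mathrm{Test}_j(\mathrm{coin}_j)$ does not depend on the entries. A lookup makes at most $L$ coin calls through $O(L)$ wrappers each, so it takes $O(L^2)$ steps.

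*Rank 2.* Take $L=N$ and create one table of fair bits. Pass it along a chain of top-level definitions, one per clause, each of which looks up its clause's variables. Output the product of all the returned signs if the returned bits satisfy every clause, and output 0 otherwise.

The lookups are independent given the entries. By (4),

$$\mathbb E[\text{output}]=\Gamma\,\#\psi/2^N,\tag{5}$$

where $\Gamma$ is a product of $O(N)$ numbers $\beta_j$. Hence $|\Gamma|\ge2^{-O(N^2\log N)}$.

The program has constant width and polynomial length, is η-expanded, and halts in $O(N^3)$ steps. Let $k$ be a sufficiently large multiple of $N^3$. Output probabilities accurate to $2^{-k}$ then decide whether (5) is zero. An algorithm as in part 1 would decide $\psi$ in time $2^{o(N)}$.

*Rank 3.* Take $L=\lceil\log_2N\rceil$ and store the bits at the leaves of a binary tree:

```
Mem_r()     = let m0 = Mem_{r+1}() in let m1 = Mem_{r+1}() in
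              λa. let (b, s)   = a(coin_r) in
                  let (b', s') = (if b then m1(wrap(a))
                                  else m0(wrap(a))) in
                  (b', s·s')
Mem_{L+1}() = let x = flip(1/2) in λa. (x, 1)
```

Create one memory `Mem_1()`. To look up variable $v$, call it on a wrapped table whose constant entries are the binary digits of $v$. Condition on the leaf bits $x_v$. Applying (4) at each level shows that the reply $(b,s)$ satisfies

$$\mathbb E[s\,f(b)]=\beta_1\cdots\beta_L\,f(x_v).$$

Checking the clauses as before gives (5), now with $|\Gamma|\ge2^{-O(NL^2\log L)}$.

Each memory access makes $L$ table lookups. Every table and coin involved carries $O(L)$ wrappers, so an access takes $O(L^3)$ steps. The program is again η-expanded, with constant width and polynomial length.

We may therefore take $k$ to be a sufficiently large multiple of $N\log^3N$. Then $k/\log^3k=\Theta(N)$, and an algorithm as in part 2 would contradict ETH. ∎
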